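\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\Om}{\Omega}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{How Much Calibration Must Be Public?\\
Worst-case Thresholds under Opaque Partial Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Li show that a public calibration record which passes an obedience
test supports an exact direct-following equilibrium in persuasion with opaque
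partial commitment. We determine how far this extends when the receiver has $K$
private observations in addition to $N$ public ones. We assume that the true
reduced form has full support and a positive obedience margin, that its prior
mass is bounded below, and that sender-best actions are uniformly strict. In
the worst case over environments and finite type dictionaries, the public
sample needed for implementation has order $\sqrt K$ when the candidate reduced
forms lie on a line, $K/\log^2K$ when they lie in a plane, and $K$ in dimension
three or more. Without a bound on the dimension, the sharp constant is one. In
every such environment, $(1+\varepsilon)K+O(1)$ public observations suffice for
every dictionary. Conversely, for each $\varepsilon>0$ there is a three-action
environment such that, for all large $N\le(1-\varepsilon)K$, some dictionary
depending on $N$ and $K$ has the following property: the public record is
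likely to pass the test, yet in every equilibrium the receiver almost never
obeys one of the certified recommendations. The dictionaries lie along
Whitney-type fractal curves. They also show that the dependence of Zhang and
Li's sample bound on type separation is optimal for implementation that must
withstand private data.
\end{abstract}

\section{Introduction}

In Bayesian persuasion the sender's policy is known and binding~\cite{KG}. Zhang
and Li~\cite{ZL} relax both features. An installed policy binds with probability
$\rho$, the sender speaks freely otherwise, and the receiver learns about the
policy from a certified sample. A gate opens the channel if the
posterior-predictive distribution is obedient. After every accepted record,
following the recommendations is part of an exact perfect Bayesian equilibrium
(PBE).

In that model, everything the receiver has learned is public. A user of a
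recommendation platform, however, may read a public audit and also have
observations of her own. These look harmless. They come from the same law as the
certified record, and when the true policy is strictly obedient they tend to
confirm this.

The difficulty lies with the sender. A sender who cannot see the receiver's data
may doubt that a recommendation will be followed, and may use his discretion to
send a safer one. This makes the abandoned recommendation less credible, which
gives other sender types a reason to abandon it. The process can start at a
remote, very unlikely type and end at the true one. We ask how large the public
sample must be to stop it. The answer depends on the dimension $d$ of the family
of candidate reduced forms, through
\begin{equation}\label{eq:phi}
\Phi_1(K)=\sqrt K,\qquad \Phi_2(K)=\frac{K}{\log^2K},\qquad
\Phi_d(K)=K\quad(d\ge3).
\end{equation}

All results assume a full-support, strictly obedient true reduced form and
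uniformly strict sender-best actions. Write $w$ for the prior mass of the true
reduced form. There are three contributions.
\begin{enumerate}[leftmargin=1.8em,label=(\roman*)]
\item \emph{Three regimes.} A public sample of size
$O(\Phi_d(K)+\log(2/w))$ suffices for every finite dictionary and every prior.
For $d=1,2,3$, a small multiple of $\Phi_d(K)$ does not suffice in an example
with three actions, $3d$ states and $w\ge1/2$. There the record is accepted, but
every equilibrium fails; see Theorems~\ref{thm:upper} and~\ref{thm:lower}(a).
\item \emph{A majority rule.} In any dimension,
$(1+\varepsilon)K+O(\log(2/w))$ public observations suffice. In some
environment, $(1-\varepsilon)K$ do not; see Theorems~\ref{thm:upper}
and~\ref{thm:lower}(b). For large samples, making $51\%$ of the receiver's data
public is always enough, and making $49\%$ public need not be.
\item \emph{The role of separation.} The sample bound in~\cite{ZL} is
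proportional to $1/h^\circ$, where $h^\circ$ measures the distance to the nearest
different reduced form. A sample of this order withstands any number of private
observations, and this order is necessary already for $K=2N$; see
Corollary~\ref{cor:sep}.
\end{enumerate}

These are worst-case statements, and their constants may depend on the
environment. In the lower bounds, the payoffs and the true reduced form are
fixed, while the dictionary and its prior depend on $N$ and $K$. The constant one
is sharp across environments, not within each of them. The theorems
of~\cite{ZL} concern $K=0$ and are unaffected.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:env} gives the
model. Section~\ref{sec:upper} states the implementation theorem, and
Section~\ref{sec:lower} gives the matching examples. The appendices contain the
proofs.

\section{Relation to the Literature}\label{sec:lit}

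\paragraph{Partial commitment and learning from samples.}
Probabilistic commitment is studied by Min~\cite{Min} and by Lipnowski, Ravid and
Shishkin~\cite{LRS}. Our model is that of Zhang and Li~\cite{ZL} with a private
record added. Muthukumar and Sahai~\cite{MS19} and Probine, Karabag and
Topcu~\cite{PKT} study a follower or receiver who estimates a fully binding
strategy from samples. Their committed player makes no later choice, so the
effect studied here cannot arise.

\paragraph{Contagion and global games.}
Unraveling through higher-order beliefs is due to Rubinstein~\cite{Rub} and to
Carlsson and van Damme~\cite{CvD}. The incentives in our example resemble the
contagious adverse selection of Morris and Shin~\cite{MS12}. The closest
quantitative results concern Gaussian global games. There, uniqueness is
governed by the ratio of public precision to the square root of private
precision~\cite{Hel,MS03}, which corresponds to $N\asymp\sqrt K$. Our
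one-dimensional example is a version of that argument. We show that the
square-root sample suffices for arbitrary priors on a line, that it fails in
every higher dimension, and what replaces it.

\paragraph{Common learning.}
Lemma~\ref{lem:barrier} adapts the evident-event argument of Monderer and
Samet~\cite{MoSa}. Cripps, Ely, Mailath and Samuelson~\cite{CEMS} prove that
i.i.d.\ signals from a finite alphabet make an identified parameter approximate
common knowledge. Frick, Iijima and Ishii~\cite{FII} determine the speed. Both
papers fix a finite parameter set and let the sample grow, and then no public
data are needed. Our bounds are uniform over dictionaries, whose members may be
too close for the sample to distinguish.

\paragraph{Critical values and snowflake curves.}
Whitney~\cite{Whi} constructed a function that is nonconstant on a connected set
of critical points. In our examples a smoothed log-posterior plays the part of
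that function. Lemma~\ref{lem:plane} is a quantitative relative of the planar
$C^{1,1}$ Sard theorem of Bates~\cite{Bat}; see Yomdin~\cite{Yom} for
near-critical values. In dimensions three and higher, the curves we use are forms
of the snowflake embeddings of Assouad~\cite{Ass} and the quasi-helices of
Kahane~\cite{Kah}. We prove all the geometric lemmas but claim no priority for
them. The contribution is the set of implementation thresholds, obtained by
reducing both directions to this geometry.

\section{The Environment with a Private Record}\label{sec:env}

\subsection{Primitives and the type dictionary}

States $\omega\in\Om$ and actions $a\in\A$ range over finite sets, with
$|\A|\ge2$. Messages are recommendations $m\in\A$. The state prior $\mu$ has full
support, the receiver's utility $u_R(a,\omega)$ lies in $[0,1]$, and
$\rho\in(0,1)$.

A \emph{dictionary} is a finite set $\Theta$ with a full-support prior $\lambda$.
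Each type $\theta$ has a sender utility $u_S^\theta(a,\omega)\in[0,1]$, a binding
kernel $\pi^\theta$, and a prescription $\overline\sigma^\theta$ that recommends
only sender-best actions. Its \emph{reduced form} is
\[
x^\theta_{\omega m}=\mu(\omega)\bigl[\rho\pi^\theta(m\mid\omega)
+(1-\rho)\overline\sigma^\theta(m\mid\omega)\bigr].
\]
The \emph{dimension} of the dictionary is that of the affine hull of its reduced
forms. For a distribution $x$ on $\Om\times\A$, put
\[
p_m(x)=\sum_\omega x_{\omega m},\qquad
D_{m,a}(x)=\sum_\omega x_{\omega m}[u_R(m,\omega)-u_R(a,\omega)].
\]
Let $\theta^\circ$ be the true type. Write $P=x^{\theta^\circ}$,
$E=\{\theta:x^\theta=P\}$ and $w=\lambda(E)$.

\begin{assumption}[Strict incentives and full support]\label{ass:main}
For constants $\gamma,\kappa\in(0,1]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all entries of $P$ are positive, and $D_{m,a}(P)\ge\gamma p_m(P)$ for
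$a\ne m$;
\item for each type and state, one action gives the sender at least $\kappa$ more
than every other action.
\end{enumerate}
\end{assumption}

We call $(\Om,\A,\mu,u_R,\rho,P,\gamma,\kappa)$ the \emph{environment}. A
dictionary is \emph{admissible} for it if its true type has reduced form $P$ and
Assumption~\ref{ass:main} holds. Other types may be disobedient, and may be
arbitrarily close to $P$.

\subsection{Stage I: public and private calibration}

Given $\theta$, two independent records are drawn:
\[
Z\sim(x^\theta)^{\otimes N},\qquad Y\sim Q_\theta:=(x^\theta)^{\otimes K}.
\]
Everyone sees $Z$. Only the receiver sees $Y$. The sender knows $\theta$ and can
influence neither record. The dictionary, $N$ and $K$ are common knowledge.

Given $Z=z$, let $\Lambda$ be the public posterior on $\Theta$, and let
$\Lambda(\cdot\mid y)$ be the receiver's posterior after $Y=y$. Types with
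$\Lambda(\theta)=0$ are discarded. We use the gate of~\cite{ZL} at level
$\gamma/2$: the record $z$ is \emph{accepted} if
$\overline x=\sum_\theta\Lambda(\theta)x^\theta$ satisfies
$D_{m,a}(\overline x)\ge\frac\gamma2p_m(\overline x)$ for all $m$ and $a\ne m$.

\subsection{Stage II: deployment}

An accepted record leads to the finite game $\Gamma_K(z)$. A new state
$\omega\sim\mu$ is drawn. With probability $\rho$, the message comes from
$\pi^\theta(\cdot\mid\omega)$. Otherwise the sender chooses it, knowing
$(z,\theta,\omega)$. The receiver sees $(z,y,m)$ and acts.

For $K=0$, Theorem~6.3 of~\cite{ZL} gives a PBE in which every type uses its
prescription and the receiver follows. For $K>0$ the private record is
occasionally misleading, so we ask for slightly less.

\begin{definition}[Implementation]\label{def:impl}
Let $\eta\in(0,1/2)$. A record $z$ \emph{$\eta$-implements $P$} if it is accepted
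and $\Gamma_K(z)$ has an exact PBE with two properties. Type $\theta^\circ$ uses
its prescription, and the receiver follows every recommendation on a set of
private records of $Q_{\theta^\circ}$-probability at least $1-\eta$.
\end{definition}

All probabilities concerning $Z$ are conditional on $\theta^\circ$.

\subsection{Notation}

Index the pairs $(\omega,m)$ by $e$. We use the Euclidean norm
$\|v\|^2=\sum_ev_e^2/P_e$, and put
\[
\underline P=\min_eP_e,\qquad \delta=\min\{\eta,\kappa/2\}.
\]
By continuity, there are $r_0>0$ and $\alpha\in(0,1/4]$ such that
$D_{m,a}(x)-\frac\gamma2p_m(x)\ge4\alpha$ whenever $\|x-P\|\le r_0$ and $a\ne m$.
The left side is at least $-2$ for every distribution. Hence any mixture $x$ that
puts weight at least $1-\alpha$ on distributions within $r_0$ of $P$ satisfies
\begin{equation}\label{eq:mix}
D_{m,a}(x)-\tfrac\gamma2p_m(x)\ge4\alpha(1-\alpha)-2\alpha>0\qquad(a\ne m).
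\end{equation}

\section{Implementation from a Partly Public Sample}\label{sec:upper}

\subsection{Barriers against contagion}

Fix $z$. A set $T\ni\theta^\circ$ of types is a \emph{barrier} if every
$\theta\in T$ satisfies
\[
\|x^\theta-P\|\le r_0\qquad\text{and}\qquad
Q_\theta\{y:\Lambda(T^c\mid y)\le\alpha\}\ge1-\delta.
\]
Thus each type in $T$ is confident that the receiver is confident of $T$.

\begin{lemma}[Barriers implement]\label{lem:barrier}
An accepted record that admits a barrier $\eta$-implements $P$.
\end{lemma}

\begin{theorem}[Sufficient public samples]\label{thm:upper}
Fix an environment, $\eta\in(0,1/2)$ and $\varepsilon\in(0,1)$. There is a
constant $C$ such that the following holds for every $K\ge2$ and every admissible
dictionary of dimension at most $d$. If
\[
N\ge C\log(2/w)+\min\{(1+\varepsilon)K,\;C\Phi_d(K)\},
\]
then $Z$ $\eta$-implements $P$ with probability at least $1-\eta$.
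\end{theorem}

The bound involves neither the number of types nor their separation. Both proofs
are in Appendix~\ref{app:upper}.

\subsection{Why dimension appears}

Call a finite sequence $(u_i)$ in a Euclidean space \emph{spread} if
\[
|u_i-u_j|^2\ge|i-j|\qquad\text{for all }i,j.
\]
The proof of Theorem~\ref{thm:upper} looks for a barrier among the superlevel
sets of a smoothed log-posterior. The public record supplies on the order of $N$
levels to try. If all of them fail, the obstructions form a spread sequence of
that length inside a $d$-dimensional ball of radius $O(\sqrt K)$. On a line, such
a sequence has $O(\sqrt K)$ terms. In the plane, a simple area count gives only
$O(K)$, and the next lemma gains two logarithms.

\begin{lemma}[Spread sequences in the plane]\label{lem:plane}
If a spread sequence of $n\ge2$ points lies in a disc of radius $R$, then
$n\log^2n\le CR^2$ for an absolute constant $C$.
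\end{lemma}

The proof is in Appendix~\ref{app:geo}.

\section{Unraveling after an Accepted Record}\label{sec:lower}

\subsection{A three-action environment}

Fix $\rho\in(0,1)$, an integer $d\ge1$ and a small $\chi\in(0,1/6]$, and let
$\zeta=\rho/10$. The environment $\mathcal G(\rho,d,\chi)$ has actions
$\{0,1,2\}$. Its states $(s,\tau)\in\{0,1,2\}\times\{1,\dots,d\}$ are equally
likely. We call $s$ the \emph{class} of the state; the tag $\tau$ does not affect
payoffs. The receiver gets $\beta_s\1\{a=s\}$, where
\[
\beta_0=\zeta,\qquad \beta_1=\frac{(1+\chi)\zeta^2}{1-2\zeta},\qquad \beta_2=1.
\]
Every sender type gets $1$ if $a=s$, gets $1/2$ if $s=1$ and $a=2$, and gets $0$
otherwise. So $\kappa=1/2$, and the prescription is to report the class. In class
$1$, action $2$ is the sender's safe second choice.

Under $P$, the probability of message $m$ (column) in class $s$ (row) is
\[
\begin{pmatrix}
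1-2\zeta&\zeta&\zeta\\
\zeta&1-2\zeta&\zeta\\
\zeta^3&\zeta^3&1-2\zeta^3
\end{pmatrix}.
\]
After message $m$, the receiver chooses an action $s$ with the largest
\emph{score} $\beta_s\Pr(m\mid\text{class }s)$. Under $P$ the scores after message
$1$ are $\zeta^2$, $(1+\chi)\zeta^2$ and $\zeta^3$. After messages $0$ and $2$ the
recommended action also has strictly the largest score. So $P$ has a margin
$\gamma>0$. Note that $p_1(P)\ge3/10$, and that $P$ does not depend on $\chi$.

\begin{definition}[Unraveling]
In this environment, a record $z$ \emph{$\eta$-unravels} if it is accepted and the
following holds in every PBE of $\Gamma_K(z)$. Conditional on $\theta^\circ$, the
receiver takes action $1$ with probability at most $\eta$, whichever message is
sent.
\end{definition}

Since $\eta<1/2$, such a record does not $\eta$-implement $P$.

\subsection{Dictionaries along curves}

A \emph{$K$-ladder} with step $B$ and stretch $S$ is a spread sequence
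$v_0=0,v_1,\dots,v_L$ such that
\[
|v_j-v_{j-1}|\le B,\qquad |v_j|^2\le Sj\quad(1\le j\le L),\qquad |v_L|\ge\sqrt K.
\]
We place type $j$ at displacement about $v_j/\sqrt K$ from $P$. Bounded steps make
the receiver confuse neighboring types. Spreading keeps her from attributing the
data of type $j$ to a much earlier type, although that type has far greater public
posterior mass. Small stretch limits the public evidence against type $j$.

\begin{lemma}[Existence of ladders]\label{lem:ladder}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There is an absolute constant $C$ such that, for $d\in\{1,2,3\}$ and
$K\ge2$, the space $\R^d$ contains a $K$-ladder with step $C$ and stretch
$CK/\Phi_d(K)$.
\item For each $\varepsilon\in(0,1)$ there is a $d$ such that, for every $K$, the
space $\R^d$ contains a $K$-ladder with step $2$ and stretch $1+\varepsilon$.
\end{enumerate}
\end{lemma}

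When $E\ne\Theta$, the separation and prior factor of~\cite{ZL} are
\[
h^\circ=-\log\max_{\theta\notin E}\sum_e\sqrt{P_ex_e^\theta},\qquad
A_E=\sum_{\theta\notin E}\sqrt{\lambda(\theta)/w}.
\]

\begin{proposition}[Ladders unravel]\label{prop:unravel}
Fix $\rho\in(0,1)$, $\eta\in(0,1/2)$, $\varepsilon\in(0,1]$, $d$ and $B$. There
are $\chi>0$, $N_0$ and $C$ with the following property. Suppose that $N\ge N_0$,
that $\R^d$ contains a $K$-ladder with step $B$ and stretch $S$, and that
\[
(1+\varepsilon)SN\le K.
\]
Then $\mathcal G(\rho,d,\chi)$ has an admissible dictionary of dimension at most
$d$ for which $Z$ $\eta$-unravels with probability at least $1-\eta$. This
dictionary has $w\ge1/2$, $A_E\le C$ and $h^\circ\ge1/(10K)$.
\end{proposition}

The proposition is proved in Appendix~\ref{app:lower}, and the lemma in
Appendix~\ref{app:geo}.

\begin{theorem}[Necessary public samples]\label{thm:lower}
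Fix $\rho\in(0,1)$ and $\eta\in(0,1/2)$.
\begin{enumerate}[label=(\alph*)]
\item For each $d\in\{1,2,3\}$ there are $\chi,c>0$ and $N_0$ with the following
property. Whenever $K\ge2$ and $N_0\le N\le c\,\Phi_d(K)$, the environment
$\mathcal G(\rho,d,\chi)$ has an admissible dictionary of dimension at most $d$,
with $w\ge1/2$, for which $Z$ $\eta$-unravels with probability at least $1-\eta$.
\item For each $\varepsilon\in(0,1)$ there are $d$, $\chi$ and $N_0$ such that the
same conclusion holds whenever $N_0\le N\le(1-\varepsilon)K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{prop:unravel} with $\varepsilon=1$ to the ladders
of Lemma~\ref{lem:ladder}(a). For (b), apply the proposition and
Lemma~\ref{lem:ladder}(b) with an $\varepsilon'\in(0,1)$ such that
$(1+\varepsilon')^2(1-\varepsilon)\le1$.
\end{proof}

The receiver in these examples does not lack evidence of obedience. By
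Lemma~\ref{lem:public} below, her pooled record of $N+K$ observations would itself
be accepted with probability at least $1-\eta$. Publishing it would then restore
direct following, by Theorem~6.3 of~\cite{ZL}.

\subsection{When is type separation needed?}

\begin{corollary}[The order $1/h^\circ$ is optimal]\label{cor:sep}
Fix $\eta\in(0,1/2)$.
\begin{enumerate}[label=(\alph*)]
\item Each environment has a constant $C$ with the following property. For every
$K$ and every admissible dictionary with $E\ne\Theta$, if
$N\ge\log(CA_E)/h^\circ$, then $Z$ $\eta$-implements $P$ with probability at least
$1-\eta$.
\item For each $\rho\in(0,1)$, some environment $\mathcal G(\rho,d,\chi)$ has, for
every large $N$, an admissible dictionary with $w\ge1/2$, $A_E=O(1)$ and
$N\ge1/(20h^\circ)$ for which $Z$ $\eta$-unravels with probability at least
$1-\eta$ when $K=2N$.
\end{enumerate}
\end{corollary}

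The proof is at the end of Appendix~\ref{app:lower}.

\section{Conclusion}

Under partial commitment, a calibration record has two jobs. It persuades the
receiver that recommendations are worth following, and it assures the sender that
she is persuaded. Private observations help with the first and can undo the
second. In the worst case, the public sample needed to offset $K$ of them has
order $\sqrt K$, $K/\log^2K$ or $K$, according to the dimension of the dictionary.
In large samples, any fixed public share above one half is enough, and no share
below one half is enough in every environment.

The upper bounds use full support of the true reduced form and strict sender
preferences. We have not determined the thresholds for targets with zero cells or
sender ties, nor the best constant for a given environment.

\appendix
\section{Proofs for Implementation}\label{app:upper}

\subsection{Local estimates and the public posterior}

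Let $\xi\in(0,1/10]$. Call $r\in(0,1]$ a \emph{$\xi$-radius} if every vector
within $2r$ of $P$ lies entrywise between $P/2$ and $3P/2$, and any two
distributions $x,x'$ within $2r$ of $P$ satisfy
\begin{gather}
\tfrac{1-\xi}2\|x-x'\|^2\le\KL(x\|x')\le\tfrac{1+\xi}2\|x-x'\|^2,\label{eq:kl}\\
\sum_ex_e^\xi(x'_e)^{1-\xi}\le
\exp\Bigl(-\tfrac{\xi(1-2\xi)}2\|x-x'\|^2\Bigr).\label{eq:renyi}
\end{gather}
Every sufficiently small $r$, in terms of $P$ and $\xi$ only, is a $\xi$-radius.
Indeed, as $r\to0$, Taylor's theorem shows uniformly that the divergence is
$(\frac12+o(1))\|x-x'\|^2$, and that the sum in \eqref{eq:renyi} is
$1-(\frac{\xi(1-\xi)}2+o(1))\|x-x'\|^2$.

The empirical distribution $\widehat x$ of $n$ draws from any $x$ satisfies
$\E\|\widehat x-x\|^2\le1/(n\underline P)$. Put $b=(\delta\underline P)^{-1/2}$,
and call the sample \emph{typical} for $x$ if $\|\widehat x-x\|\le b/\sqrt n$. By
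Markov's inequality, this has probability at least $1-\delta\ge1-\eta$. The next
lemma is a standard posterior concentration estimate.

\begin{lemma}\label{lem:public}
Let $r\le r_0$ be a $\xi$-radius, let $N\ge b^2/(\xi r)^2$, and let $z$ be typical
for $P$. Then
\[
\Lambda\{\theta:\|x^\theta-P\|>r\}\le e^{-H}\Lambda(E),\qquad
H:=\tfrac12(1-\xi)^3r^2N-b^2-\log(1/w).
\]
If $e^{-H}\le\alpha$, then $z$ is accepted.
\end{lemma}

\begin{proof}
We have $\|\widehat z-P\|\le\xi r$, and $N\,\KL(\widehat z\|P)\le b^2$ by
\eqref{eq:kl}. If $\|x-P\|>r$, the segment from $\widehat z$ to $x$ contains a
point $x'$ with $\|x'-P\|=r$. Convexity and \eqref{eq:kl} give
\[
\KL(\widehat z\|x)\ge\KL(\widehat z\|x')\ge\tfrac12(1-\xi)^3r^2.
\]
The likelihood ratio of $x$ to $P$ is
$\exp(N\,\KL(\widehat z\|P)-N\,\KL(\widehat z\|x))$. Summing against the prior
proves the bound. Acceptance follows from \eqref{eq:mix}.
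\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier}}

Let $\mathcal Y=\{y:\Lambda(T^c\mid y)\le\alpha\}$. Require the types in $T$ to use
their prescriptions, and require the receiver to follow when $y\in\mathcal Y$. Take
a Nash equilibrium, in agent form, of the finite game formed by the remaining
choices.

Type $\theta^\circ$ has positive posterior mass and generates $P>0$. So every
receiver information set is reached with positive probability, as is every sender
information set. Bayes' rule therefore determines all beliefs, and the
unrestricted choices are sequentially rational.

It remains to check the required choices. At $y\in\mathcal Y$, the receiver's law of
$(\omega,m)$ is a mixture with weight at least $1-\alpha$ on reduced forms within
$r_0$ of $P$. Following is optimal by \eqref{eq:mix}. For $\theta\in T$, compare
the prescribed message with any other. It gains at least $\kappa$ when
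$y\in\mathcal Y$ and loses at most $1$ otherwise. Its expected advantage is at least
$\kappa(1-\delta)-\delta\ge0$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose $\xi\le1/10$ with $(1-\xi)^3(1+\varepsilon)\ge(1+\xi)^2$, and a
$\xi$-radius $r\le r_0$. Put $\nu=(1+\xi)^2/2\le1$. Fix a record $z$ that is
typical for $P$. For $C$ large, Lemma~\ref{lem:public} applies. The constants
$C_1,C_2,G$ below depend only on the environment, $\eta$ and $\varepsilon$.

\paragraph{Step 1: the smoothed log-posterior.}
Call $\theta$ \emph{near} if $\|x^\theta-P\|\le r$. Tile $\R^{\Om\times\A}$, with
the norm $\|\cdot\|$, by a grid of half-open cubes of diameter $K^{-1/2}$. A
\emph{cell} is the set of near types whose reduced forms lie in a given cube, when
this set is nonempty. From each cell $q$ choose a member $\theta$, and put
$u_q=\sqrt K(x^\theta-P)$. In the cell $q_0$ containing $E$, choose $\theta^\circ$.
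Define
\[
\psi(q)=\log\frac{\Lambda(q)}{\Lambda(E)},\qquad
\Psi(q)=\max_{q'}\bigl\{\psi(q')-\nu\|u_q-u_{q'}\|^2\bigr\}.
\]
Then $\Psi\ge\psi$, $u_{q_0}=0$ and $\psi(q_0)\ge0$. For $\ell\le0$, let $T_\ell$
be the union of the cells with $\Psi(q)\ge\ell$. It contains $\theta^\circ$. Given
a constant $G$, call the level $\ell$ \emph{blocked} if some cell satisfies
\begin{equation}\label{eq:blocked}
\ell-G\le\psi(q)\le\Psi(q)<\ell.
\end{equation}

\paragraph{Step 2: an unblocked level gives a barrier.}
Let $\ell\in[G-H,0]$ be unblocked. Take $\theta\in q\subseteq T_\ell$ and a private
record $y$ that is typical for $x^\theta$. The posterior $\Lambda(\cdot\mid y)$ is
proportional to the weights
\[
W(\vartheta)=\frac{\Lambda(\vartheta)}{\Lambda(E)}
\exp\bigl(-K\,\KL(\widehat y\|x^\vartheta)\bigr).
\]

We first bound the total weight from below. Let $q'$ attain the maximum in
$\Psi(q)$, and let $\vartheta\in q'$. If $b/\sqrt K\le r$, then \eqref{eq:kl} gives
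\[
K\,\KL(\widehat y\|x^\vartheta)
\le\tfrac{1+\xi}2\bigl(\|u_q-u_{q'}\|+b+2\bigr)^2
\le\nu\|u_q-u_{q'}\|^2+C_1.
\]
Otherwise $K<b^2/r^2$, and the left side is at most
$(b/r)^2\log(2/\underline P)$. The final bound then holds after enlarging $C_1$.
So the total weight is at least $e^{\Psi(q)-C_1}\ge e^{\ell-C_1}$.

Next we bound the weight outside $T_\ell$. Types that are not near have total
weight at most $e^{-H}\le e^{\ell-G}$. Since $\ell$ is unblocked, each cell outside
$T_\ell$ has $\psi<\ell-G$. Pinsker's inequality gives
$\KL(\widehat y\|x)\ge\frac12\underline P\|\widehat y-x\|^2$. These cells therefore
have total weight at most
\[
e^{\ell-G}\sum_{\text{cubes }O}
\exp\bigl(-\tfrac12\underline PK\operatorname{dist}(\widehat y,O)^2\bigr)
\le C_2e^{\ell-G}.
\]
The sum is bounded because, after rescaling by $\sqrt K$, it is a Gaussian sum over
a fixed grid.

Hence $\Lambda(T_\ell^c\mid y)\le(1+C_2)e^{C_1-G}$. Fix
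$G\ge\max\{1,\log(1/\alpha)\}$ so that this is at most $\alpha$. Then $T_\ell$ is a
barrier. Also $H\ge G$, so $z$ is accepted. By Lemma~\ref{lem:barrier}, it now
suffices to find an unblocked level in $[G-H,0]$.

\paragraph{Step 3: a public majority.}
Suppose $N\ge C\log(2/w)+(1+\varepsilon)K$, and take $\ell=-\nu r^2K$. Every cell
has $\Psi(q)\ge\psi(q_0)-\nu\|u_q\|^2\ge\ell$, so $\ell$ is unblocked. By the choice
of $\xi$, we have $H\ge G+\nu r^2K$ for $C$ large. This also settles $d\ge3$, since
we may take $C\ge2$.

\paragraph{Step 4: dimensions one and two.}
Suppose $d\le2$ and $N\ge C\log(2/w)+C\Phi_d(K)$. Let $n=\lfloor H/(2G)\rfloor$.
The levels $\ell_i=-2G(i-1)$, for $1\le i\le n$, lie in $[G-H,0]$. Suppose each
$\ell_i$ is blocked, by a cell $q_i$. For $i<j$, \eqref{eq:blocked} gives
\[
\ell_j>\Psi(q_j)\ge\psi(q_i)-\nu\|u_{q_i}-u_{q_j}\|^2
\ge\ell_i-G-\|u_{q_i}-u_{q_j}\|^2.
\]
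So $\|u_{q_i}-u_{q_j}\|^2\ge2G(j-i)-G\ge j-i$. The points $u_{q_i}$ form a spread
sequence in a $d$-dimensional ball of radius $\sqrt K$.

For $d=1$, the points are at least $1$ apart, so $n\le2\sqrt K+1$. For $d=2$,
either $n\le\sqrt K$, or $\log n\ge\frac12\log K$ and Lemma~\ref{lem:plane} gives
$n=O(K/\log^2K)$. In all cases $n=O(\Phi_d(K))$ with an absolute constant. For $C$
large, this contradicts the definitions of $n$ and $H$.\qed

\section{Proofs for Unraveling}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:unravel}}

Choose $\xi\le1/10$ with $(1+\xi)^2\le(1+\varepsilon)(1-5\xi)$, and let $r$ be a
$\xi$-radius for $P$. The numbers $\xi,r,b$ and the constants $C_3,C_4$ below do
not depend on $\chi$, $N$ or $K$. We require
\[
\chi\le(1-\rho)/6,\qquad \chi^2\le\xi r^2,
\]
and one more upper bound on $\chi$ in Step~5. We choose $N_0$ last. Since
$S\ge|v_1|^2\ge1$, we have $K\ge N\ge N_0$.

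\paragraph{Step 1: the types.}
Cut the ladder at the first index $L$ with $|v_L|\ge r\sqrt K$. For $N_0$ large,
\[
|v_j|\le|v_L|\le\tfrac32r\sqrt K\quad(0\le j\le L),\qquad L\le|v_L|^2\le3K.
\]
Put $t_j=\langle v_j,v_L\rangle/|v_L|^2\in[-1,1]$.

Define a linear map $J:\R^d\to\R^{\Om\times\A}$ as follows. It sends the $\tau$th
basis vector to the vector of norm one that moves mass from message $2$ to message
$0$ in state $(1,\tau)$. These vectors have disjoint supports, so $J$ is an
isometry. Let $U$ be the vector that moves mass $2\zeta/(3d)$ from message $0$ to
message $1$ in every state $(0,\tau)$. It is orthogonal to the image of $J$, and
$\|U\|^2=\frac43(\zeta+\frac{\zeta^2}{1-2\zeta})\le1$.

The types are $j=0,\dots,L$, with $\theta^\circ=0$ and
\[
x^j=P+K^{-1/2}Jv_j+\chi t_jU.
\]
This is affine in $v_j$, so the dimension is at most $d$. Since
$|t_i-t_j|\le|v_i-v_j|/(r\sqrt K)$,
\begin{equation}\label{eq:dist}
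|v_i-v_j|^2\le K\|x^i-x^j\|^2\le(1+\xi)|v_i-v_j|^2.
\end{equation}
In particular $\|x^j-P\|\le2r$, so $P/2\le x^j\le3P/2$. The state marginal of $x^j$
is $\mu$.

Let $\phi^j$ be the message kernel of $x^j$. In each state it gives probability at
most $3\zeta$ to messages other than the class. Hence
\[
\rho\pi^j(m\mid s,\tau)=\phi^j(m\mid s,\tau)-(1-\rho)\1\{m=s\}
\]
defines a strictly positive binding kernel, and
$\rho\pi^j(s\mid s,\tau)\ge7\zeta$.

\paragraph{Step 2: the prior.}
Let $c_0=1$ and $c_j=\xi/2$ for $j\ge1$. Set
\[
\lambda(j)\propto c_j\exp\Bigl(N\,\KL(P\|x^j)-\tfrac{1-4\xi}2\,j\Bigr).
\]
By \eqref{eq:kl}, \eqref{eq:dist} and the stretch bound,
\[
N\,\KL(P\|x^j)\le\frac{(1+\xi)^2SN}{2K}\,j\le\frac{1-5\xi}2\,j.
\]
So $\lambda(j)/\lambda(0)\le\frac\xi2e^{-\xi j/2}$ for $j\ge1$. This gives
$w\ge1/2$ and $A_E\le4/\xi$. Also, for $j\ge1$,
\[
1-\sum_e\sqrt{P_ex^j_e}
=\frac12\sum_e\frac{(x^j_e-P_e)^2}{\bigl(\sqrt{\smash[b]{x^j_e}}+\sqrt{P_e}\bigr)^2}
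\ge\frac{\|x^j-P\|^2}{10}\ge\frac1{10K}.
\]
Therefore $h^\circ\ge1/(10K)$.

\paragraph{Step 3: the posterior odds.}
Fix a record $z$ that is typical for $P$; this event has probability at least
$1-\eta$. Apply Lemma~\ref{lem:public} with the radius $\min\{r,r_0\}$. It shows
that $z$ is accepted once $N_0$ is large. The public posterior is
\[
\Lambda(j)\propto c_j\exp\Bigl(-\tfrac{1-4\xi}2\,j
+N\sum_e(\widehat z_e-P_e)\log x^j_e\Bigr).
\]
Let $i<j$ and $u=|v_i-v_j|$. We have
$|\log x^i_e-\log x^j_e|\le2|x^i_e-x^j_e|/P_e$. By Cauchy--Schwarz,
\eqref{eq:dist} and $N\le K$,
\[
N\sum_e(\widehat z_e-P_e)\log\frac{x_e^i}{x_e^j}
\le2N\|\widehat z-P\|\,\|x^i-x^j\|\le3bu\le\frac\xi2u^2+\frac{9b^2}{2\xi}.
\]
Since $j-i\le u^2$, it follows that
$\Lambda(i)/\Lambda(j)\le C_3\exp(\frac{1-3\xi}2u^2)$ for a constant $C_3\ge1$.

Write $R_{ij}(y)=\Lambda(i)Q_i(y)/(\Lambda(j)Q_j(y))$ for the receiver's odds. By
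\eqref{eq:renyi} and \eqref{eq:dist}, for $i<j$,
\begin{equation}\label{eq:moment}
\E_{Q_j}R_{ij}^\xi
=\Bigl(\frac{\Lambda(i)}{\Lambda(j)}\Bigr)^{\xi}
\Bigl(\sum_e(x_e^i)^\xi(x_e^j)^{1-\xi}\Bigr)^K
\le C_3\exp\bigl(-\tfrac12\xi^2|v_i-v_j|^2\bigr).
\end{equation}

\paragraph{Step 4: what every equilibrium must satisfy.}
Fix any PBE. The binding kernels are positive, so every receiver information set
is on path. Scores are now computed from her posterior and the equilibrium sender
strategy.

After message $2$, action $2$ scores at least $7\zeta$ and the others at most
$\zeta$. So message $2$ always induces action $2$. After message $0$, action $0$
scores at least $7\zeta^2$, and action $1$ at most $\beta_1\le2\zeta^2$. So action
$1$ can follow only message $1$.

Let $f(y)$ be the probability of action $1$ after message $1$ and private record
$y$. Put $F_j=\E_{Q_j}f$. We must show that $F_0\le\eta$. This is immediate if
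$f\equiv0$, so assume otherwise. Then $F_j>0$ for every $j$.

A free sender in class $2$ now strictly prefers message $2$ to message $1$. So
after message $1$, action $2$ scores $\zeta^3$, while action $0$ scores at least
$\zeta^2/2$. Hence action $2$ never follows message $1$. A free sender of type $j$
in class $1$ therefore gets $F_j$ from message $1$ and $1/2$ from message $2$. If
$F_j<1/2$, he never sends message $1$.

Let $\Pr_j$ denote the equilibrium message law of type $j$, and define
\[
g_j=\zeta^{-2}\bigl[\beta_1{\Pr}_j(1\mid\text{class }1)
-\beta_0{\Pr}_j(1\mid\text{class }0)\bigr].
\]
The first probability is at most $1-2\zeta$, and it equals $1-2\zeta-(1-\rho)$ if
$F_j<1/2$. The second is at least $\zeta(1+2\chi t_j)$. As $\beta_1\ge\zeta^2$, we
obtain
\begin{equation}\label{eq:g}
g_j\le\chi(1-2t_j)\le3\chi,\qquad\quad
F_j<\tfrac12\ \Longrightarrow\ g_j\le3\chi-(1-\rho)\le-\tfrac{1-\rho}2.
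\end{equation}
The receiver's optimality gives
\begin{equation}\label{eq:br}
f(y)>0\ \Longrightarrow\ \sum_i\Lambda(i)Q_i(y)g_i\ge0.
\end{equation}

\paragraph{Step 5: descent along the ladder.}
We prove $F_j\le\eta$ by downward induction. We use the inequality
$(\sum a_i)^\xi\le\sum a_i^\xi$ for nonnegative $a_i$.

By \eqref{eq:g}, we have $g_L\le-\chi$, and $g_i\le0$ whenever $t_i\ge1/2$. So
\eqref{eq:br} shows that $f(y)>0$ implies $1\le3\sum_{i:t_i<1/2}R_{iL}(y)$. Each
index in this sum has $|v_i-v_L|\ge|v_L|/2\ge r\sqrt K/2$. Raising to the power
$\xi$ and applying \eqref{eq:moment} gives
\[
F_L\le9C_3K\exp(-\xi^2r^2K/8).
\]
This is at most $\eta$ when $N_0$ is large.

Now let $j\ge1$, and suppose that $F_i\le\eta$ for all $i\ge j$. By \eqref{eq:g}
and \eqref{eq:br}, $f(y)>0$ implies
$1\le\frac{6\chi}{1-\rho}\sum_{i<j}R_{ij}(y)$. The ladder is spread, so
\eqref{eq:moment} gives the stronger bound
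\[
F_j\le\Bigl(\frac{6\chi}{1-\rho}\Bigr)^\xi C_3\sum_{k\ge1}e^{-\xi^2k/2}
=:C_4\chi^\xi.
\]
Neighboring types have comparable record laws:
\[
\E_{Q_j}\Bigl(\frac{Q_{j-1}}{Q_j}\Bigr)^2
=\Bigl(1+\sum_e\frac{(x_e^{j-1}-x_e^j)^2}{x_e^j}\Bigr)^K
\le\exp\bigl(2K\|x^{j-1}-x^j\|^2\bigr)\le e^{4B^2}.
\]
By Cauchy--Schwarz and $f^2\le f$, we get
$F_{j-1}\le e^{2B^2}(C_4\chi^\xi)^{1/2}$. Choose $\chi$ so that this is at most
$\eta$. The induction then reaches $F_0\le\eta$.\qed

\subsection{Proof of Corollary~\ref{cor:sep}}

(a) Lemma~6.5 of~\cite{ZL} states that
$\E_{\theta^\circ}\Lambda(E^c)\le A_Ee^{-Nh^\circ}$. Take
$C=2/(\eta\alpha\delta)$. By Markov's inequality,
$\Lambda(E^c)\le\alpha\delta/2$ with probability at least $1-\eta$. On this event
the record is accepted, by \eqref{eq:mix}. Moreover, for each $\theta\in E$,
\[
\E_{Q_\theta}\frac{\Lambda(E^c\mid y)}{\Lambda(E\mid y)}
=\frac{\Lambda(E^c)}{\Lambda(E)}\le\alpha\delta.
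\]
By Markov's inequality again, $E$ is a barrier. Apply Lemma~\ref{lem:barrier}.

(b) Use the construction for Theorem~\ref{thm:lower}(b) with $\varepsilon=1/2$ and
$K=2N$. Proposition~\ref{prop:unravel} gives the bounds on $w$, $A_E$ and
$h^\circ$.\qed

\section{Geometric Proofs}\label{app:geo}

\subsection{Proof of Lemma~\ref{lem:plane}}

Let the sequence be $u_1,\dots,u_n$. For $x\in\R^2$, let
$\Delta(x)=\min_i|x-u_i|$, and let $\iota(x)$ be the least minimizing index. Put
$t_k=4^k$, and let $\bar k$ be the largest $k$ with $t_k^2\le n$. A
\emph{$k$-block} is a set of $t_k^2$ consecutive indices in $\{1,\dots,n\}$. For
$0\le k\le\bar k$, define
\[
a_k=t_k^{-2}\min_{k\text{-blocks }I}
\operatorname{area}\{x:\iota(x)\in I,\ \Delta(x)\le t_k/4\}.
\]
The points are at least $1$ apart, so $a_0\ge\pi/16$. We show that $a_k$ grows at
least quadratically.

Fix $k<\bar k$ and write $t=t_k$. Let $I'$ be a $(k+1)$-block, and let $i_0$ be its
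$8t^2$-th element. The function
\[
f(x)=\max\Bigl\{0,\ \max_i\bigl[t^2-|i-i_0|-4|x-u_i|^2\bigr]\Bigr\}
\]
is Lipschitz and has compact support.

Suppose $f(x)>0$. Let $i$ attain the maximum, and let $j=\iota(x)$. Then
$\Delta(x)\le|x-u_i|\le t/2$, so $|i-j|\le|u_i-u_j|^2\le t^2$. Also
$|i-i_0|\le t^2$, and hence $j\in I'$. Comparing the terms for $i$ and $j$ gives
\[
4|x-u_i|^2\le4\Delta(x)^2+|u_i-u_j|^2\le6\Delta(x)^2+2|x-u_i|^2.
\]
Thus $|x-u_i|\le\sqrt3\,\Delta(x)$. It follows that, almost everywhere,
\[
|\nabla f|\le14\,\Delta\,\1\{\iota\in I',\ \Delta\le t\}.
\]

On the other hand, $f\ge t^2/4$ wherever $|\iota-i_0|\le t^2/2$ and
$\Delta\le t/4$. This range of indices contains a $k$-block, so the region has area
at least $a_kt^2$. The planar Gagliardo--Nirenberg--Sobolev inequality
$\|f\|_{L^2}\le\|\nabla f\|_{L^1}$ now yields
\begin{equation}\label{eq:scale}
\int_{\{\iota\in I',\ \Delta\le t_k\}}\frac{\Delta}{t_k}\,dx
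\ge\frac{t_k^2\sqrt{a_k}}{56}=\frac{|I'|\sqrt{a_k}}{896}.
\end{equation}

Let $1\le l\le\bar k$, and let $I$ be an $l$-block. For each $k<l$, partition $I$
into $(k+1)$-blocks and add the inequalities \eqref{eq:scale}. Then sum over $k$,
using
\[
\sum_{k<l}\frac{\Delta}{t_k}\1\{\Delta\le t_k\}\le\frac43\1\{\Delta\le t_l/4\}.
\]
The result is $a_l\ge\frac1{1200}\sum_{k<l}\sqrt{a_k}$. By induction,
$\sqrt{a_l}\ge(l+1)/4800$ for $0\le l\le\bar k$.

Finally, $2R\ge\sqrt{n-1}$, so $t_{\bar k}/4\le R$. The regions defining
$a_{\bar k}$ therefore lie in a disc of radius $2R$. Since $n<16^{\bar k+1}$,
\[
4\pi R^2\ge a_{\bar k}t_{\bar k}^2\ge\frac n{16}
\Bigl(\frac{\log_{16}n}{4800}\Bigr)^2.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:ladder}(a)}

For $d=1$, take $v_j=j$ for $0\le j\le\lceil\sqrt K\rceil$.

For $d\in\{2,3\}$ we insert gaps into Hilbert's curve. We build a lattice path
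$\Pi_k$ with $L_k$ unit steps. It lies in $[0,s_k]^d$ and joins the origin to an
adjacent corner. Let $\Pi_0$ be a single edge, so that $s_0=L_0=1$. Put
\[
g_k=\lceil2^{dk/2}\rceil,\qquad s_{k+1}=2s_k+g_k.
\]
Let the digits $0,1,2,3$ stand for the coordinates $0,s_k,s_k+g_k,s_{k+1}$. The
path $\Pi_{k+1}$ visits the following points in order:
\begin{align*}
d=2:\quad&00,01,\ 02,12,\ 22,32,\ 31,30;\\
d=3:\quad&000,001,\ 002,012,\ 022,032,\ 031,131,\\
&231,331,\ 332,322,\ 312,302,\ 301,300.
\end{align*}
The odd-numbered legs are edges of the $2^d$ corner cubes of side $s_k$, one for
each cube. Replace each by a congruent copy of $\Pi_k$ inside that cube, with the
same start and end. The even-numbered legs are straight \emph{bridges} of length
$g_k$.

Then $L_{k+1}=2^dL_k+(2^d-1)g_k$. Solving the recurrences gives
\[
L_k\asymp2^{dk},\qquad
s_k\asymp\begin{cases}(k+1)2^k,&d=2,\\2^{3k/2},&d=3.\end{cases}
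\]
So there is an absolute $c\in(0,1]$ with $\min\{s_k,g_k\}^2\ge cL_{k+1}$ for all
$k$.

We claim that the vertices of each path satisfy $|v_i-v_j|^2\ge c|i-j|$. This holds
for $\Pi_0$. In $\Pi_{k+1}$, call the corner cubes and the bridges \emph{pieces}.
There are three cases.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Both vertices lie in one piece. The claim holds by induction in a cube, and
directly on a bridge.
\item They lie in consecutive pieces, which share a vertex $v_l$. The bridge leaves
the cube along the outward normal of a face, so
$\langle v_i-v_l,v_j-v_l\rangle\le0$. Hence
$|v_i-v_j|^2\ge|v_i-v_l|^2+|v_l-v_j|^2\ge c|i-j|$.
\item They lie in nonconsecutive pieces. The listed points are distinct, so these
pieces are disjoint axis-parallel boxes. Their corner coordinates are among the
four digit values. They are therefore at least $\min\{s_k,g_k\}$ apart, and
$|v_i-v_j|^2\ge cL_{k+1}\ge c|i-j|$.
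\end{enumerate}

Take the least $k$ with $L_k\ge K$, so that $k+1=O(\log K)$. For $l\le k$, the
first $L_l$ steps of $\Pi_k$ form a copy of $\Pi_l$. Given $j\ge1$, take the least
$l$ with $L_l\ge j$. Then $j\asymp2^{dl}$ and $|v_j|^2\le ds_l^2$. This is
$O(j\log^2K)$ for $d=2$ and $O(j)$ for $d=3$. After scaling by $c^{-1/2}$, the
sequence is spread, its steps have length $c^{-1/2}$, and its last term has norm at
least $\sqrt K$.\qed

\subsection{Proof of Lemma~\ref{lem:ladder}(b)}

In $L^2(\R)$, the points $\1_{[0,s]}$ and $\1_{[0,t]}$ have squared distance
$|t-s|$. We fold this curve into finitely many dimensions.

Let $\varphi_{k,i}$, for $k,i\in\mathbb Z$, be the orthonormal Haar basis. Here
$\varphi_{k,i}$ has support $[i2^k,(i+1)2^k]$, mean zero, and values $\pm2^{-k/2}$.
Fix a large integer $q$. Index an orthonormal basis of $\R^d$ by
$\mathbb Z_{2q}\times\mathbb Z_{2^{q+2}}$, and set
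\[
V(t)=\sum_{k,i}\langle\1_{[0,t]},\varphi_{k,i}\rangle\,
\mathbf e_{(k\bmod2q,\ i\bmod2^{q+2})}.
\]

Let $0\le s<t$, and choose $k_0$ with $2^{k_0}\le t-s<2^{k_0+1}$. The coefficient
$\langle\1_{[s,t]},\varphi_{k,i}\rangle$ vanishes unless $s$ or $t$ lies in the
interior of the support. So each level $k$ has at most two nonzero coefficients.
Each has absolute value at most
\[
\min\{2^{k/2},(t-s)2^{-k/2}\}\le2\cdot2^{-|k-k_0|/2}\sqrt{t-s}.
\]
The series therefore converges absolutely. The coefficients with $|k-k_0|\ge q$
have total absolute value at most $30\cdot2^{-q/2}\sqrt{t-s}$.

The remaining nonzero coefficients are attached to distinct basis vectors. Indeed,
their levels are distinct modulo $2q$, and two of them at the same level have
positions differing by at most $2^q+1$. Parseval's identity and the triangle
inequality give
\[
\bigl||V(t)-V(s)|-\sqrt{t-s}\bigr|\le\epsilon_q\sqrt{t-s},\qquad
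\epsilon_q=60\cdot2^{-q/2}.
\]
Take $v_j=V(j)/(1-\epsilon_q)$ for $0\le j\le K$. For $q$ large in terms of
$\varepsilon$ alone,
\[
|i-j|\le|v_i-v_j|^2\le(1+\varepsilon)|i-j|.
\]
This is a $K$-ladder with step $2$ and stretch $1+\varepsilon$.\qed

\end{document}
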